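# Strong Preferences Impose a Sharp Limit on the Robustness of Preference Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligning an AI system with human values usually relies on a preference model, which infers unobserved preferences from observed ones. Xu and Kankanhalli showed that such inferences can be arbitrarily sensitive when the observed probabilities are close to 0 or 1. We determine how far the choice of model can reduce this effect. For every pairwise model whose link has a continuous positive derivative, the area $A(M)$ of the region where sensitivity exceeds $M$ satisfies
$$\limsup_{M\to\infty}M^2A(M)\ge \frac1\pi .$$
Equality holds only for the link $\frac2\pi\arctan e^{x}$ and its rescalings. We also find the sharp constant and the unique optimal link when sensitivity is measured by any sign-invariant norm of the gradient. When both observed probabilities may be off by the same amount, the unique optimum is the Bradley-Terry model. For longer chains of comparisons we again find the sharp constant, and there Bradley-Terry is suboptimal by a power of $\ln M$.

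## 1 Introduction

Methods for value alignment, such as reinforcement learning from human feedback (Ouyang et al., 2022) and direct preference optimization (Rafailov et al., 2023), learn from comparisons between options. They assign a score to each option and convert score differences into probabilities through a link function. The usual link is the logistic function of the Bradley-Terry model (Bradley & Terry, 1952). Once the link is fixed, the probabilities $p_{ik}$ and $p_{kj}$ of two preferences determine a third probability $p_{ij}$, so errors in the first two propagate to the third.

Xu & Kankanhalli (2025) call a point $(p_{ik},p_{kj})$ *$M$-sensitive* if $|\partial p_{ij}/\partial p_{ik}|>M$, and they measure robustness by the area of the set of such points. Their Theorem 1 concerns general links and is qualitative: sensitive points exist for every $M$. For Bradley-Terry they compute the area, which is asymptotic to $1/(3M^2)$. These results leave room for another link with a far smaller sensitive region.

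This paper asks: *how small can the sensitive region of a preference model be, and which model makes it smallest?* Section 2.1 fixes the definitions, and Section 2.2 answers the question for general pairwise models. Section 2.3 compares Bradley-Terry with the optimum. Sections 2.4 and 2.5 treat $K$-tuple models and chains of comparisons.

We make three contributions. First, we replace the existence statement by a sharp lower bound on the area, with no assumption on the shape or tails of the link (Theorem 1). Second, we identify the unique optimal link for each way of measuring the gradient, which yields a robustness characterization of Bradley-Terry (Corollary 1). Third, we determine the optimal constant for chains of every length (Theorem 2).

## 2 Analysis of Preference Models

Each option $o_i$ has a score $s_i\in\mathbb R$, and $o_i$ is preferred to $o_j$ with probability $p_{ij}=g(s_i-s_j)$.

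### 2.1 Definitions

**Definition 1.** (Link.) A link is a continuously differentiable function $g:\mathbb R\to(0,1)$ with $g'>0$, $g(x)+g(-x)=1$ and $g(+\infty)=1$. We write $f=g'$, which is a positive, even, continuous probability density.

These are the assumptions of Xu & Kankanhalli (2025), with the condition $g'>0$ made explicit. Their proof divides by $g'$, and without this condition the derivatives below need not exist. Since score differences add,
$$p_{ij}=g\big(g^{-1}(p_{ik})+g^{-1}(p_{kj})\big).\tag{1}$$
Replacing $g(x)$ by a *rescaling* $g(\lambda x)$, $\lambda>0$, leaves this map unchanged.

**Definition 2.** (Gauge.) A gauge is a nonzero seminorm $\nu$ on $\mathbb R^2$ with $\nu(\pm u,\pm v)=\nu(u,v)$ for all choices of signs.

By convexity, a gauge is nondecreasing in $|u|$ and $|v|$. Applied to the gradient of (1), the gauge $\nu(u,v)=|u|$ gives the sensitivity studied by Xu and Kankanhalli. The gauge $|u|+|v|$ gives the worst first-order amplification when each input may be off by the same amount.

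**Definition 3.** (Sensitive area.) For a link $g$ and a gauge $\nu$, let $A(M)$ be the area of
$$\Omega_M=\Big\{(p_{ik},p_{kj})\in(0,1)^2:\ \nu\Big(\frac{\partial p_{ij}}{\partial p_{ik}},\frac{\partial p_{ij}}{\partial p_{kj}}\Big)>M\Big\}.$$
For $0<\delta\le\frac12$, let $A^\delta(M)$ be the area of the part of $\Omega_M$ where one input exceeds $1-\delta$ and the other is below $\delta$. Set
$$C_\nu(g)=\limsup_{M\to\infty}M^2A(M),\qquad C^\delta_\nu(g)=\limsup_{M\to\infty}M^2A^\delta(M).$$

For small $\delta$, the area $A^\delta$ counts only dominant preferences. The next definition introduces the link that will turn out to be optimal.

**Definition 4.** (Link of a gauge.) For a gauge $\nu$, let
$$w(t)=\nu(e^{t/2},e^{-t/2})^2,\qquad \bar w(t)=\frac{w(t)+w(-t)}2,\qquad \kappa_\nu=\Big(\int_{\mathbb R}\frac{dt}{\bar w(t)}\Big)^{-1}.$$
Let $g_\nu$ be the link with density $h_\nu=\kappa_\nu/\bar w$.

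As $t\to\infty$, we have $e^{-t}\bar w(t)\to\frac12\big(\nu(1,0)^2+\nu(0,1)^2\big)>0$. Hence $\kappa_\nu$ is positive and $h_\nu(t)\sim ce^{-t}$ for some $c>0$.

A general density may oscillate and need not tend to zero. We therefore describe its decay through an average.

**Definition 5.** (Decay rate.) A value $\lambda\in[0,\infty]$ is a decay rate of $g$ if, along some sequence $\varepsilon\downarrow0$,
$$\Big(\varepsilon\int_0^\infty f(x)^{\varepsilon}\,dx\Big)^{-1}\to\lambda,$$
where $1/\infty=0$.

Every link has a decay rate, since $[0,\infty]$ is compact. If $f(x)\sim ce^{-\lambda x}$, the only decay rate is $\lambda$.

### 2.2 Analysis of a General Pairwise Preference Model

We first express the area as a tail probability and relate that tail to moments of order just below two.

**Lemma 1.** Let $X,Y$ be independent with density $f$, and let
$$T=f(X+Y)\,\nu\Big(\frac1{f(X)},\frac1{f(Y)}\Big).$$
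Then $A(M)=\mathbb P(T>M)$. With $L=g^{-1}(1-\delta)$, we also have $A^\delta(M)=2\,\mathbb P(T>M,\ X>L,\ Y<-L)$.

*Proof.* The pair $(g(X),g(Y))$ is uniform on $(0,1)^2$. At this point the gradient of (1) is $f(X+Y)\big(1/f(X),1/f(Y)\big)$. The reflection $(X,Y)\mapsto(-X,-Y)$ preserves $T$ and the joint law, and it exchanges the two corners counted by $A^\delta$. ∎

**Lemma 2.** Every random variable $T\ge0$ satisfies
$$\limsup_{\varepsilon\downarrow0}\ \varepsilon\,\mathbb E\,T^{2-\varepsilon}\le2\limsup_{M\to\infty}M^2\,\mathbb P(T>M).$$

*Proof.* Suppose $\mathbb P(T>M)\le c/M^2$ for all $M\ge M_0$, where $M_0\ge1$. Then
$$\mathbb E\,T^{2-\varepsilon}=(2-\varepsilon)\int_0^\infty M^{1-\varepsilon}\,\mathbb P(T>M)\,dM\le M_0^2+\frac{2c}{\varepsilon}.$$
Multiply by $\varepsilon$ and let $\varepsilon\downarrow0$. ∎

The next lemma lets us replace the gauge by a single power.

**Lemma 3.** For every $t_0\in\mathbb R$, with at most one exception, there is $\theta\ne0$ such that $w(t)\ge w(t_0)e^{\theta(t-t_0)}$ for all $t$.

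*Proof.* Let $(u_0,v_0)=(e^{t_0/2},e^{-t_0/2})$. Since $\nu$ is a seminorm, there is a linear form with $c_1u+c_2v\le\nu(u,v)$ everywhere and equality at $(u_0,v_0)$. Evaluating at $(-u_0,v_0)$ and $(u_0,-v_0)$ shows that $c_1,c_2\ge0$. Put $\rho=c_1u_0/\nu(u_0,v_0)\in[0,1]$. By the weighted AM-GM inequality,
$$\sqrt{w(t)/w(t_0)}\ \ge\ \rho\,e^{(t-t_0)/2}+(1-\rho)\,e^{-(t-t_0)/2}\ \ge\ e^{(2\rho-1)(t-t_0)/2}.$$
Take $\theta=2\rho-1$. If $\theta=0$, the middle expression is $\cosh\frac{t-t_0}2$, so $t_0$ is the unique minimizer of $w$. At most one point has this property. ∎

For an exponential tail, the ratio $f(x-z)/f(x)$ tends to $e^{\lambda z}$. The key step is that an averaged, one-sided form of this fact holds for every link.

**Lemma 4.** Let $\lambda$ be a decay rate of $g$, and let $\varepsilon\downarrow0$ along a sequence that defines it. Fix $B,z\in\mathbb R$, and let $\theta_\varepsilon\to\theta\ne0$. Put
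$$\Lambda=\liminf\ \varepsilon\int_B^\infty f(x)^\varepsilon\Big(\frac{f(x-z)}{f(x)}\Big)^{\theta_\varepsilon}dx .$$
If $0<\lambda<\infty$, then $\Lambda\ge e^{\theta\lambda z}/\lambda$. If $\lambda\in\{0,\infty\}$ and $\theta z>0$, then $\Lambda=\infty$.

*Proof.* Write $\phi=f^\varepsilon$ and $\gamma=\theta_\varepsilon/\varepsilon$. For small $\varepsilon$ we have $\gamma\notin[0,1]$, so $r\mapsto r^\gamma$ is convex on $(0,\infty)$. For $R>B$, define the oriented integrals
$$H_R=\int_B^R\phi,\qquad u=\int_{B-z}^B\phi,\qquad v_R=\int_{R-z}^R\phi .$$
Jensen's inequality for the density $\phi/H_R$ on $[B,R]$ gives
$$\int_B^R\phi(x)\Big(\frac{\phi(x-z)}{\phi(x)}\Big)^{\gamma}dx\ \ge\ H_R\Big(1+\frac{u-v_R}{H_R}\Big)^{\gamma}.$$
By Hölder's inequality, $|v_R|\le|z|^{1-\varepsilon}\big(\int_{R-|z|}^\infty f\big)^\varepsilon$, which tends to $0$ as $R\to\infty$. Let $H=\int_B^\infty\phi$. If $H=\infty$, the integral in the lemma is infinite, so such values of $\varepsilon$ need no further attention. Otherwise the integral is at least $H(1+u/H)^\gamma$.

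Now let $\varepsilon\downarrow0$. Since $f$ is positive and continuous, $\phi\to1$ uniformly on compact sets. Hence $u\to z$ and $H\to\infty$. Moreover $H-\int_0^\infty\phi$ stays bounded, so $\tau:=1/(\varepsilon H)\to\lambda$. Therefore
$$\varepsilon H\Big(1+\frac uH\Big)^{\gamma}=\frac1\tau\exp\big(\theta z\tau\,(1+o(1))\big).$$
The right side tends to $e^{\theta\lambda z}/\lambda$ if $0<\lambda<\infty$. It tends to $\infty$ if $\lambda\in\{0,\infty\}$ and $\theta z>0$. ∎

To show that the bound is attained, we need the exact area for exponential tails. Appendix A.1 contains this computation.

**Lemma 5.** If $f(x)\sim ce^{-x}$ as $x\to\infty$ for some $c>0$, then $M^2A(M)\to\int f^2\,\bar w$.

We can now state the main result.

**Theorem 1.** Let $\nu$ be a gauge and $0<\delta\le\frac12$. Every link $g$ satisfies
$$C_\nu(g)\ \ge\ C_\nu^\delta(g)\ \ge\ \kappa_\nu .$$
More precisely:

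**(a)** If $C^\delta_\nu(g)<\infty$, then every decay rate $\lambda$ of $g$ lies in $(0,\infty)$. With $h(z)=\lambda h_\nu(\lambda z)$,
$$C^\delta_\nu(g)\ \ge\ \kappa_\nu\Big(1+\int_{\mathbb R}\frac{(f-h)^2}{h}\Big).\tag{2}$$

**(b)** $C^\delta_\nu(g)=\kappa_\nu$ if and only if $g$ is a rescaling of $g_\nu$. In that case $M^2A(M)\to\kappa_\nu$.

*Proof.* Clearly $C_\nu(g)\ge C_\nu^\delta(g)$, and the bound $C_\nu^\delta(g)\ge\kappa_\nu$ follows from (a).

To prove (a), assume $C^\delta_\nu(g)<\infty$ and let $T_+=T\,\mathbf 1\{X>L,\ Y<-L\}$. Lemmas 1 and 2 give
$$\limsup_{\varepsilon\downarrow0}\ \varepsilon\,\mathbb E\,T_+^{2-\varepsilon}\le C^\delta_\nu(g).$$
Use the coordinates $x$ and $z=x+y$, and write $r=f(x-z)/f(x)$. Since $f$ is even, the joint density is $f(x)^2r$, and $T=f(z)\,\nu(1,1/r)/f(x)$. The corner becomes $x>B(z):=\max(L,L+z)$. Using $w(\ln r)=r\,\nu(1,1/r)^2$, we obtain
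$$\mathbb E\,T_+^{2-\varepsilon}=\int_{\mathbb R}f(z)^{2-\varepsilon}J_\varepsilon(z)\,dz,\qquad J_\varepsilon(z)=\int_{B(z)}^\infty f(x)^\varepsilon\,r^{\varepsilon/2}\,w(\ln r)^{1-\varepsilon/2}\,dx .$$
Fix a decay rate $\lambda$ and restrict $\varepsilon$ to a sequence that defines it. By Fatou's lemma,
$$C^\delta_\nu(g)\ \ge\ \int_{\mathbb R}f(z)^2\,\liminf\varepsilon J_\varepsilon(z)\,dz.\tag{3}$$
Whenever $w(t)\ge ce^{\theta t}$ for all $t$, with $c>0$ and $\theta\neq0$, we have
$$J_\varepsilon(z)\ \ge\ c^{1-\varepsilon/2}\int_{B(z)}^\infty f(x)^\varepsilon\,r^{\theta_\varepsilon}\,dx,\qquad\theta_\varepsilon=\theta+\frac{(1-\theta)\varepsilon}2.\tag{4}$$

Lemma 3 provides at least one such pair $(c,\theta)$. If $\lambda\in\{0,\infty\}$, then (4) and Lemma 4 make the integrand of (3) infinite on the half-line $\theta z>0$. This contradicts $C^\delta_\nu(g)<\infty$, so $0<\lambda<\infty$.

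Next, for all $z$ with at most one exception, apply Lemma 3 at $t_0=\lambda z$. It gives (4) with some $\theta\ne0$ and $c=w(\lambda z)e^{-\theta\lambda z}$. By Lemma 4,
$$\liminf\varepsilon J_\varepsilon(z)\ \ge\ \frac{c\,e^{\theta\lambda z}}\lambda=\frac{w(\lambda z)}\lambda .$$
Insert this in (3). Since $f$ is even, we may replace $w$ by $\bar w$, and so
$$C^\delta_\nu(g)\ \ge\ \frac1\lambda\int f(z)^2\,\bar w(\lambda z)\,dz=\kappa_\nu\int\frac{f^2}{h}=\kappa_\nu\Big(1+\int\frac{(f-h)^2}{h}\Big).$$
The last step uses $\int f=\int h=1$. This proves (a).

For (b), if $C_\nu^\delta(g)=\kappa_\nu$, then (2) forces $f=h$. Conversely, Lemma 5 applied to $g_\nu$ gives $M^2A(M)\to\int h_\nu^2\,\bar w=\kappa_\nu$. Hence $\kappa_\nu\le C^\delta_\nu(g_\nu)\le C_\nu(g_\nu)=\kappa_\nu$. Rescaling changes none of these quantities. ∎

Because $A^\delta$ is nonincreasing, Theorem 1 implies $A^\delta(M)>0$ for all $M$ and $\delta$. Thus every level of sensitivity is exceeded on a set of positive area, at every level of dominance. Inequality (2) also gives stability: a nearly optimal link has a density close, in $\chi^2$-divergence, to a rescaling of $h_\nu$.

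**Relation to the earlier theorem.** Theorem 1 of Xu & Kankanhalli (2025) is worded with $p_{kj}$ fixed while $p_{ik}\to1$. In that form it fails for the Cauchy link, where $f(x+y)/f(x)\to1$ for each fixed $y$. Their proof instead lets $p_{kj}$ depend on $p_{ik}$. It also uses $f(x)\to0$, which their assumptions do not guarantee, since a continuous density can have ever narrower spikes of fixed height. Our proof builds on their idea of keeping $x+y$ bounded while $x\to\infty$, but needs no pointwise decay.

The following example shows that the limit superior in Theorem 1 is necessary, even for log-concave densities.

**Example 1.** Let $f=ce^{-U}$, where $U$ is even and continuous, $U(0)=0$, and $U$ has slope $\lambda_k$ on $[k,k+1]$. Take $0<\lambda_0\le1$ and $\lambda_0\le\lambda_1\le\cdots$, so that $c\le1$. Put $M_k=\nu(1,1)e^{U(k)}$. The event $T>M_k$ requires $|X|>k$ or $|Y|>k$, and hence $A(M_k)\le4/\lambda_k$.

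Since $M_k$ depends only on the earlier slopes, we may choose $\lambda_k\ge e^{M_k}$ for all $k\ge1$. Then $\liminf_{M\to\infty}M^2A(M)=0$. Choosing $\lambda_0$ small and $\lambda_1$ large also shows that $\inf_gA(M)=0$ for each fixed $M>\nu(1,1)$.

### 2.3 Analysis of the Bradley-Terry Model

The Bradley-Terry link is $g_{\rm BT}(x)=1/(1+e^{-x})$. Lemma 5 and the substitution $p=g_{\rm BT}(z)$ give
$$C_\nu(g_{\rm BT})=\int_0^1\nu(p,1-p)^2\,dp .$$
For $\nu=|u|$ this equals $1/3$, in agreement with Proposition 1 of Xu & Kankanhalli (2025).

**When is the Bradley-Terry model optimal?** For $\nu=|u|$ we have $\bar w=\cosh$, so $\kappa_\nu=1/\pi$. For the $\ell_q$ norm with $1\le q<\infty$, we have $\bar w(t)=\big(2\cosh\frac{qt}2\big)^{2/q}$. The substitution $p=g_{\rm BT}(qt)$ turns $\int1/\bar w$ into a beta integral and gives
$$\kappa_{\ell_q}=\frac{q}{\mathrm B(1/q,1/q)},\qquad h_{\ell_q}(t)=\kappa_{\ell_q}\,\frac{e^{t}}{(1+e^{qt})^{2/q}} .\tag{5}$$
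For $q=\infty$ we have $\bar w(t)=e^{|t|}$. Theorem 1 therefore yields the following.

**Corollary 1.** In each row of the table, the listed link is the unique minimizer of $C_\nu$, up to rescaling.

| Gauge $\nu(u,v)$ | Optimal link | Optimal density | $\min_gC_\nu(g)$ | $C_\nu(g_{\rm BT})$ |
|---|---|---|---|---|
| $\lvert u\rvert$ | $\frac2\pi\arctan e^x$ | $\frac1\pi\operatorname{sech}x$ | $1/\pi$ | $1/3$ |
| $\lvert u\rvert+\lvert v\rvert$ | Bradley-Terry | $\frac14\operatorname{sech}^2\frac x2$ | $1$ | $1$ |
| $\sqrt{u^2+v^2}$ | $\frac2\pi\arctan e^x$ | $\frac1\pi\operatorname{sech}x$ | $2/\pi$ | $2/3$ |
| $\max(\lvert u\rvert,\lvert v\rvert)$ | Laplace | $\frac12e^{-\lvert x\rvert}$ | $1/2$ | $7/12$ |

Under the link in the first row, (1) takes the simple form
$$\tan\frac{\pi p_{ij}}2=\tan\frac{\pi p_{ik}}2\,\tan\frac{\pi p_{kj}}2 .$$

Other familiar links do not even achieve the optimal order. The Gaussian link of Thurstone (1927) has decay rate $\infty$, and every link with a power-law density tail has decay rate $0$. By Theorem 1(a), these links have $C_\nu(g)=\infty$ for every gauge.

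### 2.4 Extension to $K$-tuple Models

A $K$-tuple model assigns probabilities to rankings of $K$ options. We say that it has *marginal link* $g$ if, in every set of $K$ options containing $o_i$ and $o_j$, the rankings that place $o_i$ above $o_j$ have total probability $g(s_i-s_j)$. Its pairwise marginals then obey (1). The Plackett-Luce model (Luce, 1959; Plackett, 1975) has marginal link $g_{\rm BT}$.

The optimal links (5) are marginal links of the known gamma models (Henery, 1983; Stern, 1990). The gamma model of shape $1/q$ ranks options by decreasing $s_i-q^{-1}\ln G_i$, where the $G_i$ are independent $\mathrm{Gamma}(1/q,1)$ variables.

**Corollary 2.** Let $K\ge2$ and $1\le q<\infty$. Among $K$-tuple models with a marginal link $g$, the minimum of $C_{\ell_q}(g)$ is $q/\mathrm B(1/q,1/q)$, independently of $K$. The gamma model of shape $1/q$ attains it; for $q=1$ this is Plackett-Luce. For the gauge $|u|$, the minimum is $1/\pi$, attained at shape $1/2$.

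*Proof.* The lower bounds are given by Theorem 1. In the gamma model, $o_i$ is ranked above $o_j$ exactly when $q^{-1}\ln(G_i/G_j)<s_i-s_j$. Since $G_i/(G_i+G_j)$ has the $\mathrm{Beta}(1/q,1/q)$ law, the variable $q^{-1}\ln(G_i/G_j)$ has the density in (5). For $q=2$ this density is $\frac1\pi\operatorname{sech}$. ∎

### 2.5 Extension to Chains of Comparisons

Two options may be connected only through $n$ successive comparisons, with probabilities $p_1,\dots,p_n$. The inferred probability is then
$$p=g\big(g^{-1}(p_1)+\dots+g^{-1}(p_n)\big).$$
Let $V_n(M)$ be the volume of the subset of $(0,1)^n$ where $\partial p/\partial p_1>M$. The case $n=2$ is covered by Theorem 1 with $\nu=|u|$.

For $a>0$, define
$$D(a)=2(\arctan\sinh a-a\operatorname{sech}a),\qquad W(a)=\frac{2(a-\tanh a)}{D(a)},\qquad Q(a)=\frac{1-W(a)\operatorname{sech}a}{D(a)} .$$

**Theorem 2.** Let $n\ge3$ and $\mu_n=(n-1)\inf_{a>0}W(a)^{n-2}Q(a)$.

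**(a)** We have $\inf_g\limsup_{M\to\infty}M^2V_n(M)=\mu_n$, and no link attains this infimum.

**(b)** As $n\to\infty$, $\mu_n\sim\frac35\sqrt{e/5}\;n^{3/2}$.

**(c)** For the Bradley-Terry link, as $M\to\infty$,
$$V_n(M)\sim\frac{(\ln M)^{n-2}}{3\,(n-2)!\,M^2}.$$
The link with density proportional to $(1+|x|)^{-2}e^{-|x|}$ has $V_n(M)=O(M^{-2})$ for each $n$.

The lower bound applies Lemma 4 to configurations in which two large score differences nearly cancel. It leads to a variational problem whose solutions have compact support, so links can approach the optimum but cannot attain it. Appendix A.2 gives the full proof.

## 3 Implications

### 3.1 Changing the link cannot remove the cost of dominant preferences

One might try to avoid the sensitivity of Bradley-Terry by changing the link used in reward modeling. Theorem 1 limits what this can achieve. When one input is perturbed, the best possible reduction in the leading constant is $1-3/\pi\approx4.5\%$. When both inputs may be off by the same amount, any change other than rescaling increases the constant. A link can be tuned to one threshold $M$, as in Example 1, but the lower bound still applies as $M$ grows.

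### 3.2 Chain length affects the limit, while tuple length does not

Theorem 2 shows that the best achievable constant grows like $n^{3/2}$ with the length of the chain. In this measure, it is preferable to collect data that connect important pairs through few comparisons.

By Corollary 2, longer tuples do not lower the limit for pairwise marginals. This is compatible with Theorem 2 of Xu & Kankanhalli (2025), which finds a smaller sensitive area for Plackett-Luce than for Bradley-Terry. That theorem concerns a different map: a ranking probability as a function of two other ranking probabilities, with the remaining ratios held fixed.

## 4 Related Works

The closest work is Xu & Kankanhalli (2025), from which we take the identity (1), the notion of $M$-sensitivity and the use of area. A qualitative argument of the same kind, with $g'$ assumed uniformly continuous, appears in recent work on recommendation (arXiv:2612.43339). We know of no earlier lower bound on the area for general links.

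Hamilton et al. (2023) survey characterizations of the Bradley-Terry model, including axiomatic and maximum-entropy ones. Corollary 1 adds a characterization by robustness. The gamma models are due to Henery (1983) and Stern (1990); what we add is their optimality.

In fuzzy logic, operations of the form (1) are called representable uninorms (Fodor et al., 1997). The idea of selecting an operation by minimizing its sensitivity was studied for logical connectives by Nguyen et al. (1994). Our treatment of chains uses exponential tilting and the single-large-summand argument from the theory of convolution tails (Chover et al., 1973; Foss & Korshunov, 2007). We prove the instances that we need.

## 5 Conclusion

No link makes the area of the $M$-sensitive region $o(M^{-2})$. We found the sharp constant and the unique optimal link for every gauge, and the sharp constant for chains of every length. For two comparisons, Bradley-Terry is optimal under simultaneous perturbations of equal size and nearly optimal under a single perturbation. On longer chains it loses a logarithmic factor for each additional comparison.

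**Limitations.** The results are asymptotic in $M$ and do not rank links at a fixed threshold. Area weights all input probabilities equally, which a real dataset need not do. The chain result treats sensitivity to one input. We have not run experiments on trained language models, and the analysis does not cover preferences that lack a score representation.

## References

- R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39, 1952.
- J. Chover, P. Ney and S. Wainger. Functions of probability measures. *Journal d'Analyse Mathématique*, 26, 1973.
- J. Fodor, R. Yager and A. Rybalov. Structure of uninorms. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 5, 1997.
- S. Foss and D. Korshunov. Lower limits and equivalences for convolution tails. *Annals of Probability*, 35, 2007.
- I. Hamilton, N. Tawn and D. Firth. The many routes to the ubiquitous Bradley-Terry model. arXiv:2312.13619, 2023.
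- R. J. Henery. Permutation probabilities for gamma random variables. *Journal of Applied Probability*, 20, 1983.
- R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.
- *Mitigating reward hacking in LLM-based recommendation: A preference optimization approach.* arXiv:2612.43339.
- H. T. Nguyen, V. Kreinovich and D. Tolbert. A measure of average sensitivity for fuzzy logics. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 2, 1994.
- L. Ouyang et al. Training language models to follow instructions with human feedback. *NeurIPS*, 2022.
- R. L. Plackett. The analysis of permutations. *Applied Statistics*, 24, 1975.
- R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.
- H. Stern. A continuum of paired comparisons models. *Biometrika*, 77, 1990.
- L. L. Thurstone. A law of comparative judgment. *Psychological Review*, 34, 1927.
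- Z. Xu and M. Kankanhalli. Strong preferences affect the robustness of preference models and value alignment. *ICLR*, 2025. arXiv:2410.02451.

## A Proofs

The constants implicit in $\lesssim$ and $\asymp$ may depend on the link, the gauge and $n$. They do not depend on $M$ or on the integration variables.

### A.1 Proof of Lemma 5

The hypothesis gives $f(x)\asymp e^{-|x|}$ on $\mathbb R$. By Lemma 1 and the reflection $(x,z)\mapsto(-x,-z)$, we have $A(M)=2\int I_M(z)\,dz$, where
$$I_M(z)=\int_0^\infty f(x)f(x-z)\,\mathbf 1\Big\{f(z)\,\nu\Big(\frac1{f(x)},\frac1{f(x-z)}\Big)>M\Big\}\,dx .$$

Fix $z$ and substitute $x=\ln M+s$. As $M\to\infty$, we have $M^2f(x)f(x-z)\to c^2e^{z-2s}$. For almost every $s$, the indicator tends to that of the set $\{s:\ e^sf(z)\,\nu(1,e^{-z})>c\}$. The integrand, multiplied by $M^2$, is at most a constant times $e^{-2s}$ and vanishes for $s$ below a constant. Both constants may depend on $z$ but not on $M$. Dominated convergence gives
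$$M^2I_M(z)\to\tfrac12\,e^zf(z)^2\,\nu(1,e^{-z})^2=\tfrac12f(z)^2w(z).$$

It remains to justify integration in $z$. The indicator vanishes unless
$$\min\{f(x),f(x-z)\}<\tau:=\nu(1,1)f(z)/M .$$
Moreover,
$$f(x)f(x-z)\lesssim e^{|z|}\min\{f(x),f(x-z)\}^2,\qquad\int_{\{f<\tau\}}f^2\lesssim\tau^2 .$$
Hence $M^2I_M(z)\lesssim e^{|z|}f(z)^2$, which is integrable. A second use of dominated convergence gives $M^2A(M)\to\int f^2w=\int f^2\bar w$. ∎

### A.2 Proof of Theorem 2

Let $X_1,\dots,X_n$ be independent with density $f$. Put $Z=\sum_lX_l$ and $S=f(Z)/f(X_1)$. As in Lemma 1, $V_n(M)=\mathbb P(S>M)$. For an even probability density $f$, write
$$W[f]=\int f(x)\cosh x\,dx,\qquad Q[f]=\int f(x)^2\cosh x\,dx .$$

**Step 1: a lower bound for every link.** Suppose $C:=\limsup M^2V_n(M)$ is finite. For $R>0$, $t\in\{2,\dots,n\}$ and $\sigma=\pm1$, consider the event
$$E_{t,\sigma}=\big\{\sigma X_1>nR,\ \ |Z|\le R,\ \ |X_l|\le R\text{ for all }l\notin\{1,t\}\big\}.$$
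On this event $|X_t|>R$, so the $2(n-1)$ events are disjoint. By symmetry they contribute equally to $\mathbb E\,S^{2-\varepsilon}$. Replacing the variable $x_t$ by $z$ gives
$$\mathbb E\,S^{2-\varepsilon}\ge2(n-1)\int_{[-R,R]^{n-1}}f(z)^{2-\varepsilon}\prod_{l=1}^{n-2}f(y_l)\left[\int_{nR}^\infty f(x)^\varepsilon\,\frac{f(x-\zeta)}{f(x)}\,dx\right]dy\,dz,$$
where $\zeta=z-\sum_ly_l$.

Fix a decay rate $\lambda$. Multiply by $\varepsilon$, and apply Lemma 2, Fatou's lemma and Lemma 4 with $\theta_\varepsilon=1$. Since $\zeta>0$ on a set of positive measure, $C<\infty$ forces $0<\lambda<\infty$. Letting $R\to\infty$, we obtain
$$C\ge\frac{n-1}\lambda\int f(z)^2e^{\lambda z}\,dz\ \Big(\int f(y)e^{-\lambda y}\,dy\Big)^{n-2}.$$
Replace $f(x)$ by $f(x/\lambda)/\lambda$, which does not change $V_n$. By evenness, the bound becomes
$$C\ge(n-1)\,Q[f]\,W[f]^{n-2}.\tag{6}$$
In particular, $Q[f]$ and $W[f]$ are finite.

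**Step 2: the variational problem.** Let $b=\operatorname{sech}a$ and
$$f_a(x)=\frac{(\operatorname{sech}x-b)_+}{D(a)} .$$
Direct integration shows that $f_a$ is a probability density supported on $[-a,a]$, with $W[f_a]=W(a)$. Since $f_a\cosh=(1-b\cosh)_+/D(a)$, we also have $Q[f_a]=Q(a)$.

The function $W(a)$ is continuous and tends to $1$ as $a\to0$. As $a\to\infty$, we have $f_a\to\frac1\pi\operatorname{sech}$ pointwise, so $W(a)\to\infty$ by Fatou's lemma. The density in (6) has $1<W[f]<\infty$, so we can choose $a$ with $W(a)=W[f]$. Then
$$\int ff_a\cosh\ \ge\ \frac1{D(a)}\int f\,(1-b\cosh)=Q(a).$$
It follows that
$$Q[f]=\int(f-f_a)^2\cosh+2\int ff_a\cosh-Q(a)\ >\ Q(a).$$
The inequality is strict because $f$ is positive everywhere and $f_a$ has compact support. By (6), every link satisfies $\limsup M^2V_n(M)>\mu_n$.

**Step 3: an exact formula for regular tails.** Let $k$ be the density of $X_2+\dots+X_n$. Suppose that $f$ is strictly decreasing on $[0,\infty)$ and that, as $x\to\infty$,
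$$f(x)\sim c\,x^{-\beta}e^{-x},\qquad k(x)\sim c'x^\gamma f(x),$$
where $c,c'>0$ and $\beta,\gamma\ge0$. We claim that
$$V_n(M)\sim c'\,Q[f]\,\frac{(\ln M)^\gamma}{M^2}.\tag{7}$$

For $M\ge e$, let $\xi=\xi(z,M)>0$ solve $f(\xi)=f(z)/M$. By reflection,
$$V_n(M)=2\int_{\mathbb R}\int_\xi^\infty f(x)\,k(x-z)\,dx\,dz .$$
For fixed $z$ we have $\xi\sim\ln M$ and $k(x-z)\sim c'e^zx^\gamma f(x)$. Also $\int_\xi^\infty x^\gamma f(x)^2\,dx\sim\frac12\xi^\gamma f(\xi)^2$. So the inner integral, multiplied by $M^2(\ln M)^{-\gamma}$, tends to $\frac12c'e^zf(z)^2$.

For domination, note that $f(x)\asymp(1+|x|)^{-\beta}e^{-|x|}$. Since $k$ is even and bounded, $k(x)\lesssim(1+|x|)^\gamma f(x)$ on $\mathbb R$. For $x\ge0$ these estimates give
$$k(x-z)\lesssim(1+|z|)^{\beta+\gamma}e^{|z|}(1+x)^\gamma f(x).$$
They also give
$$\int_\xi^\infty(1+x)^\gamma f(x)^2\,dx\lesssim(1+\xi)^\gamma f(\xi)^2,\qquad1+\xi\lesssim(1+|z|)\ln M .$$
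The normalized inner integral is therefore $\lesssim(1+|z|)^{\beta+2\gamma}e^{|z|}f(z)^2$, which is integrable. Dominated convergence proves (7).

**Step 4: links that approach the bound.** Let $\psi$ be the probability density proportional to $(1+|x|)^{-2}e^{-|x|}$. For $0<\eta\le1$, put
$$f=(1-\eta)f_a+\eta\,\psi .$$
This is the density of a link, and it is strictly decreasing on $[0,\infty)$. The function $\phi(x)=e^xf(x)$ satisfies
$$\int\phi=W[f],\qquad\phi(x)\lesssim(1+|x|)^{-2},\qquad\phi(x)\sim cx^{-2}\ \text{ as }x\to\infty .$$

Let $m=n-1$. Splitting the $m$-fold convolution according to its largest summand gives
$$e^xk(x)=\phi^{*m}(x)=m\int_{\mathbb R^{m-1}}\phi\Big(x-\sum_ly_l\Big)\,\mathbf 1\Big\{x-\sum_ly_l>\max_ly_l\Big\}\prod_l\phi(y_l)\,dy .$$
Where the indicator is nonzero, $x-\sum_ly_l\ge x/m$. On that set the ratio $\phi(x-\sum_ly_l)/\phi(x)$ is bounded uniformly for $x\ge1$. For fixed $y$, both this ratio and the indicator tend to $1$ as $x\to\infty$. Hence $k(x)/f(x)\to(n-1)W[f]^{n-2}$.

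Now (7), with $\beta=2$ and $\gamma=0$, gives
$$M^2V_n(M)\to(n-1)\,Q[f]\,W[f]^{n-2}.$$
Since $W[\psi]$ and $Q[\psi]$ are finite, this limit tends to $(n-1)Q(a)W(a)^{n-2}$ as $\eta\to0$. Together with Step 2, this proves (a). The case $\eta=1$ proves the second assertion of (c).

**Step 5: the Bradley-Terry link.** Here $\phi(x)=e^xf(x)=g_{\rm BT}(x)^2$. This is the distribution function of a random variable $U$ with all moments finite, so $\phi$ is the convolution of $\mathbf 1_{[0,\infty)}$ with the law of $U$. For independent copies $U_1,\dots,U_{n-1}$, it follows that
$$e^xk(x)=\frac{\mathbb E\,(x-U_1-\dots-U_{n-1})_+^{\,n-2}}{(n-2)!}\sim\frac{x^{n-2}}{(n-2)!}.$$
Apply (7) with $\beta=0$, $\gamma=n-2$, $c'=1/(n-2)!$ and $Q[f]=1/3$. This completes the proof of (c).

**Step 6: growth of $\mu_n$.** As $a\to0$, we have $af_a(as)\to\frac34(1-s^2)$ uniformly on $[-1,1]$. Consequently,
$$\ln W(a)\sim\frac{a^2}{10},\qquad Q(a)\sim\frac3{5a}.\tag{8}$$
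For any $a_0>0$, the function $W$ is bounded away from $1$ on $[a_0,\infty)$. Also $Q(a)\ge1/\int\operatorname{sech}=1/\pi$ by the Cauchy-Schwarz inequality. Thus $W(a)^{n-2}Q(a)$ is exponentially large in $n$ on $[a_0,\infty)$, whereas it is $O(\sqrt n)$ at $a=n^{-1/2}$. For large $n$, the infimum may therefore be restricted to $(0,a_0]$.

By taking $a_0$ small, both relations in (8) hold on $(0,a_0]$ within factors arbitrarily close to $1$. Finally, for $N>0$,
$$\min_{a>0}\ \frac3{5a}\,e^{Na^2/10}=\frac35\sqrt{\frac{eN}5},$$
attained at $a=\sqrt{5/N}$. Applying this with $N/(n-2)$ arbitrarily close to $1$, from above and below, and multiplying by $n-1$ proves (b). ∎
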